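# Finite Termination of the Modified Newton Method and a Characterization of Normal–Wishart Likelihoods

Claude

*Autonomous unpublished manuscript*

The modified Newton method of Morita and Eguchi deforms an objective function, by means of the Rao statistic, toward the Wald quadratic form. This paper asks when the method gives the maximizer exactly in finitely many operations. For an analytic function with an algebraic gradient and a nondegenerate maximum, this happens if and only if the function is, in suitable affine coordinates, a sum of normal and Wishart-type terms on symmetric cones. One modification and one iteration then suffice. Without any algebraic assumption, the same class consists exactly of the analytic statistical models, nondegenerate at one point, in which the Rao and Wald statistics with observed information agree for every sample.

## 1. Introduction

Throughout, $U\subset\mathbb R^d$ is a connected open set and $f$ is real analytic on $U$. We call $x^*$ a *regular maximum* of $f$ if $\nabla f(x^*)=0$ and the Hessian matrix $H_f(x^*)$ is negative-definite. Near such a point put

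$$\varphi(f)=\tfrac12\,{}^t\nabla f\,H_f^{-1}\,\nabla f,\qquad \gamma(x)=\tfrac12\,{}^t(x-x^*)H_f(x^*)(x-x^*).$$

For a log-likelihood $f$, the functions $-2\varphi(f)$ and $-2\gamma$ are the Rao and Wald statistics with observed information. Morita and Eguchi [8] noted that a single Newton iteration maximizes $\gamma$. To imitate $\gamma$ without knowing $x^*$, they applied the Newton method to

$$f_1=\varphi(f),\qquad f_k=c_k\varphi(f_{k-1})+(1-c_k)f_{k-1}\quad(k\ge2),$$

with $c_k=2/\{(k+1)(k+2)\}$. We allow any fixed real weights $c_2,c_3,\dots$. Each $f_k$ is analytic near $x^*$ and equals $\gamma+O(|x-x^*|^3)$.

The subject of [8] is the order of convergence. We ask when the imitation is perfect. Say that the Newton method for $f_k$ *terminates* if it reaches $x^*$ in finitely many iterations from every initial point in some neighborhood of $x^*$.

The answer involves Euclidean Jordan algebras, for which we follow [5]. A *frame* is an affine isomorphism

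$$x\mapsto(y,\xi_1,\dots,\xi_r)\in\mathbb R^{d_0}\times J_1\times\cdots\times J_r\qquad(d_0,r\ge0),$$

where the $J_i$ are simple Euclidean Jordan algebras and $\xi_i$ lies in the open symmetric cone of $J_i$ for all $x\in U$. A function is of *normal–Wishart type* in this frame if it has the form

$$Q(y)+\sum_{i=1}^r\{\nu_i\log\det\xi_i-\operatorname{tr}(\sigma_i\xi_i)\},\tag{1.1}$$

where $Q$ is a polynomial of degree at most two, $\nu_i\in\mathbb R$ and $\sigma_i\in J_i$. The name refers to the shape of the likelihood. Examples are the log-likelihoods of a normal mean, a Poisson mean, a gamma rate, and the precision matrix of a centered normal vector.

An analytic function $u$ is *algebraic* if $\Pi(x,u(x))=0$ for some nonzero polynomial $\Pi$.

**THEOREM 1.** *Suppose that $f$ has a regular maximum $x^*$ and that the components of $\nabla f$ are algebraic. Then the following are equivalent.*

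(a) *The Newton method for $f_k$ terminates for some $k\ge1$.*

(b) *$\varphi(f)=\gamma$ near $x^*$.*

(c) *$f$ is of normal–Wishart type in some frame.*

For a statistical model the algebraic assumption can be dropped. Let $\ell_z$ $(z\in Z)$ be analytic functions on $U$, regarded as the log-densities of one observation $z$. A *log-likelihood* is a finite sum of them, with repetitions allowed.

**THEOREM 2.** *Suppose that some log-likelihood has a regular maximum $x^0$ at which the vectors $\nabla\ell_z(x^0)$ $(z\in Z)$ span $\mathbb R^d$. Then the following are equivalent.*

(a) *There is a $k\ge1$ such that the Newton method for $f_k$ terminates at every regular maximum of every log-likelihood $f$.*

(b) *The Rao and Wald statistics agree near every regular maximum of every log-likelihood.*

(c) *There is one frame in which every $\ell_z$ is of normal–Wishart type.*

The closest earlier work is Hildebrand [6], who associated Jordan algebras with Hessian potentials whose third derivative is parallel. Take a full exponential family in its natural parameter. The vanishing of the quartic term of $f_1-\gamma$ for all data is then his differential equation, so that this case of (b)⇒(c) in Theorem 2 is essentially his. There the Jordan identity is the integrability condition of an equation holding at every point. In Theorem 1 that equation is given only at $x^*$, and condition (b) places no local restriction on the cubic term of $f$ (see Section 4). We obtain the Jordan identity from the singularities of an analytic continuation.

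Casalis [4] characterized the Wishart laws among natural exponential families by their variance functions. Bar-Lev, Bshouty and Letac [2] characterized certain one-dimensional natural exponential families by the coincidence of a different pair of tests. Theorem 2 assumes neither an exponential family nor a particular parametrization. It may also be compared with the weaker requirement that the maximum likelihood estimator be rational, which admits many more models [1].

Our proof borrows two ideas. One is to study the algebra of a cubic form through an extremal idempotent, as in [9]. The other is to look for logarithms and irrational exponents in the variational equations along a special solution, as in non-integrability theory [7, 11].

Section 2 contains the proofs. Section 3 illustrates the result, and Section 4 shows that the algebraic assumption in Theorem 1 is needed.

## 2. Proof of Theorems

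Analytic algebraic germs are closed under rational operations, differentiation, composition and local inversion [3, Chapters 2 and 8]. A nonzero algebraic function $K$ on an interval $(s_0,s_1)$ has a Puiseux expansion in $\zeta=s-s_0$. Termwise differentiation gives two facts, as $\zeta\downarrow0$.

**(A1)** If $K\sim A\zeta^{-\mu}$ with $A\neq0$, then $\mu$ is rational and $\zeta^2K''/K\to\mu(\mu+1)$. In particular this limit is never $4$, $18$ or $24$, since $17$, $73$ and $97$ are not squares.

**(A2)** $\zeta K''$ cannot have a finite nonzero limit.

The operator $\varphi$ ignores additive constants, and commutes with nonzero scalar multiples and with affine changes of variables. So we may replace $f$ by $f(x^*)-f$ and assume

$$x^*=0,\qquad \gamma(x)=\tfrac12|x|^2,\qquad f=\gamma+O(|x|^3).$$

We use this normalization in Propositions 1–5.

**PROPOSITION 1.** *The Newton method for $f_k$ terminates if and only if $f_k=\gamma$ near $0$. If $f_k\ne\gamma$, the initial points near $0$ from which $0$ is reached form a null set.*

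PROOF. If $f_k=\gamma$, one iteration suffices. Otherwise let $b$ be the lowest homogeneous term of $f_k-\gamma$, of degree $m\ge3$. The Newton map is

$$\Phi(x)=(m-2)\nabla b(x)+O(|x|^m),$$

and it sends a small ball into itself. Let $e$ maximize $|b|$ on the unit sphere. Then $\nabla b(e)=mb(e)e\ne0$, so no iterate of $(m-2)\nabla b$ vanishes at $e$. The $j$-th such iterate is the homogeneous term of degree $(m-1)^j$ of $\Phi^j$. Hence each $\Phi^j$ is a nonzero analytic map on the ball, and its zero set is null. □

For an analytic germ $F=\gamma+O(|x|^3)$, let $g$ be its Legendre transform: $g(p)=\langle p,x\rangle-F(x)$ with $p=\nabla F(x)$. Write $g=\frac12|p|^2+\sum_{n\ge3}g_n$ in homogeneous terms. The cubic term of $F$ is $-g_3$. With the Euler operator $D=\sum p_i\,\partial/\partial p_i$ we have

$$x=\nabla g(p),\qquad F(x)=(D-1)g(p),\qquad 2\varphi(F)(x)=D(D-1)g(p).$$

Thus $c\varphi(F)+(1-c)F=\gamma$ is equivalent to

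$$cD(D-1)g+2(1-c)(D-1)g=|\nabla g|^2,\tag{2.1}$$

that is,

$$\{c(n-1)(n-2)-2\}\,g_n=\sum_{i+j=n+2,\ i,j\ge3}\langle\nabla g_i,\nabla g_j\rangle\qquad(n\ge3).\tag{2.2}$$

If $\nabla F$ is algebraic, so is $\nabla g$. If $F$ itself is algebraic, so is $g$.

**PROPOSITION 2.** *Let $g$ be a nonquadratic solution of (2.1). Let $g_m$ be its first nonzero term with $m\ge3$, and let $e$ maximize $|g_m|$ on the unit sphere. Then*

(a) *$\nabla g(te)\in\mathbb Re$, and $G(t)=g(te)$ satisfies*

$$ct^2G''+2(1-c)(tG'-G)=G'^2;\tag{2.3}$$

(b) *$g$ is not algebraic.*

PROOF. (a) By (2.2), $c(m-1)(m-2)=2$. So $c>0$, and the coefficient on the left of (2.2) is nonzero for $n>m$. We have $\nabla g_n(e)\in\mathbb Re$ for $n\le m$. The gradient of $\langle\nabla g_i,\nabla g_j\rangle$ is $H_{g_i}\nabla g_j+H_{g_j}\nabla g_i$, and $H_{g_i}(e)e=(i-1)\nabla g_i(e)$. By induction $\nabla g_n(e)\in\mathbb Re$ for all $n$. Restricting (2.1) to the line gives (2.3).

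(b) If $g$ is algebraic, so is $G$. Suppose that $G$ has a singular point $t_0$ on its circle of convergence. In its Puiseux expansion in $\zeta=t-t_0$, let $\mu$ be the least exponent which is not a nonnegative integer. The left side of (2.3) contains $\zeta^{\mu-2}$ with a nonzero coefficient.

If $\mu>0$, this term is absent from the right side. Indeed, the exponents there are nonnegative integers or are at least $\min(\mu-1,2\mu-2)$. If $\mu<0$, the right side begins with $\zeta^{2\mu-2}$, which is lower than every term on the left.

Hence $G$ is entire and algebraic, so it is a polynomial. Its degree $n$ is at least $m\ge3$, whereas (2.3) requires $2n-2\le n$. □

In the next three propositions, $g$ solves (2.1) with $c=1$ and $\nabla g$ is algebraic. Define a commutative product on $V=\mathbb R^d$ by polarizing

$$p^2=\nabla g_3(p).$$

Then $\langle uv,w\rangle$ is symmetric in $u,v,w$, and $g_3(p)=\frac13\langle p^2,p\rangle$. Write $L_u$ for multiplication by $u$.

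Suppose $g_3\ne0$, and let $e$ maximize $g_3$ on the unit sphere. Then $e^2=\lambda e$ with $\lambda>0$. Replacing $g$ by $\lambda^2g(p/\lambda)$ preserves (2.1) and divides the product by $\lambda$, so we assume $e^2=e$. The second-order condition for a maximum shows that the eigenvalues $\beta_i$ of $L_e$ on $e^\perp$ satisfy $\beta_i\le\frac12$. From (2.3) we get $G'(t)=t/(1-t)$.

We expand $g$ around the line $\mathbb Re$. For large $s>0$ and $\eta\in e^\perp$ put

$$t=-1/s,\quad\omega=s(s+1),\quad\Gamma(s,\eta)=g(t(e+\eta)),\quad W=\omega\{\Gamma(s,\eta)-\Gamma(s,0)\}.$$

From now on a prime denotes $\partial/\partial s$, gradients of $\Gamma$ and $W$ are taken in $\eta$, and $N$ is the Euler operator in $\eta$. Equation (2.1) reads

$$s^{-1}(s\Gamma)''=|\nabla\Gamma|^2+(s\Gamma'+N\Gamma)^2.$$

Since $s\Gamma'(s,0)=-1/\omega$, this becomes

$$\omega W''+2(N-1)W=|\nabla W|^2+\Big\{sW'+(N-2)W+\frac{W}{s+1}\Big\}^2.\tag{2.4}$$

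By Proposition 2(a), $W=W_2+W_3+\cdots$, with $W_n$ homogeneous of degree $n$ in $\eta$. A coefficient of $W_n$ is a constant multiple of $(1-t)t^{n-2}$ times an $n$-th derivative of $g$ at $te$. It is therefore algebraic in $s$ and is a convergent power series in $1/s$. Writing $W_2=\frac12\langle E\eta,\eta\rangle$ with $E$ symmetric, we have

$$E=I+\frac{I-2L_e}{s}+O(s^{-2}),\qquad W_3=-\frac{g_3(\eta)}s+O(s^{-2}),\qquad W_4=O(s^{-2}).\tag{2.5}$$

The terms of degrees two, three and four in (2.4) are

$$\omega E''=2E(E-I),\tag{2.6}$$

$$\omega W_3''+4W_3-2\langle E\eta,\nabla W_3\rangle=0,\tag{2.7}$$

$$\omega W_4''+6W_4-2\langle E\eta,\nabla W_4\rangle=|\nabla W_3|^2+\Big(sW_2'+\frac{W_2}{s+1}\Big)^2.\tag{2.8}$$

**PROPOSITION 3.** *Each $\beta_i$ is $\frac12$ or $0$. On the corresponding eigenspaces, $E$ equals $1$ and $1+1/s$, respectively.*

PROOF. For $n\ge2$, equation (2.6) expresses $n(n+1)-2$ times the coefficient of $s^{-n}$ in $E$ as a polynomial in the earlier coefficients. Hence $E$ is diagonal in an orthonormal eigenbasis of $L_e$, and its entry $E_i$ is determined by $\beta_i$. The solutions for $\beta_i=\frac12$ and $\beta_i=0$ are $1$ and $1+1/s$.

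Let $s_0\ge0$ be the least number such that all the $E_i$ continue analytically to $(s_0,\infty)$. If $\beta_i<\frac12$, then $E_i>1$ and $E_i'<0$ for large $s$. These inequalities persist on $(s_0,\infty)$, because $E_i''>0$ wherever $E_i>1$. The linear equations (2.7) and (2.8) continue $W_3$ and $W_4$ to the same interval.

*We first show that $s_0=0$.* Suppose $s_0>0$ and put $\zeta=s-s_0$. Some $E_i$ is unbounded as $\zeta\downarrow0$, since a bounded solution of (2.6) continues past $s_0$. Fix such an $i$, and note that $\beta_i\ne0$. By (2.6) and (A1), every unbounded $E_j$ satisfies $E_j\sim3\omega(s_0)\zeta^{-2}$.

Let $K_j$ be the coefficient of $\eta_i^2\eta_j$ in $W_3$. By (2.7),

$$\omega K_j''=2(2E_i+E_j-2)K_j.$$

If $K_j\ne0$, then $\zeta^2K_j''/K_j$ tends to $12$ or $18$. By (A1) the limit is $12$, and $K_j=O(\zeta^{-3})$.

Let $M$ be the coefficient of $\eta_i^4$ in $W_4$. By (2.8),

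$$\omega M''=(8E_i-6)M+S,\qquad S=9K_i^2+\sum_{j\ne i}K_j^2+\frac14\Big(sE_i'+\frac{E_i}{s+1}\Big)^2.$$

Here $S\ge0$, and $\zeta^6S$ has a finite positive limit as $\zeta\downarrow0$. At infinity, (2.5) and this equation give

$$4\lim s^2M=\lim s^2S\ge\beta_i^2>0.$$

So $M>0$ and $M'<0$ for large $s$. Since $M''>0$ wherever $M>0$, it follows that $M>0$ on $(s_0,\infty)$. Write $M\sim A\zeta^{-\mu}$ with $A>0$. Then

$$\mu(\mu+1)=24+\lim_{\zeta\downarrow0}\frac{\zeta^2S}{\omega M}.$$

The last limit must be finite, so $\mu\ge4$. If $\mu=4$, the left side is $20$ and the right side exceeds $24$. If $\mu>4$, then $\mu(\mu+1)=24$, contrary to (A1). Thus $s_0=0$.

*We now let $s\downarrow0$.* Suppose $\beta_i<\frac12$. If $E_i$ had a finite limit $A>1$, then $sE_i''\to2A(A-1)$, contrary to (A2). Hence $E_i$ is unbounded, and (2.6) with (A1) gives $E_i\sim1/s$. The difference $\Delta=E_i-1-1/s$ satisfies

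$$\omega\Delta''=2(E_i+1/s)\Delta.$$

If $\Delta\ne0$, then $s^2\Delta''/\Delta\to4$, contrary to (A1). Therefore $E_i=1+1/s$ and $\beta_i=0$. □

Thus $V=\mathbb Re\oplus V_{1/2}\oplus V_0$, where the subscripts are eigenvalues of $L_e$. The letters $h$ and $w$ denote elements of $V_{1/2}$ and $V_0$, and $\pi(h)$ is the $V_0$-component of $h^2$.

**PROPOSITION 4.** *For all $h$ and $w$,*

(a) $\ w^2\in V_0$, $\ hw\in V_{1/2}$ *and* $\ h^2=\frac12|h|^2e+\pi(h)$;

(b) $\ h\,\pi(h)=\frac14|h|^2h$ *and* $\ w^2h=2w(wh)$.

PROOF. Put $\eta=h+w$. By Proposition 3, the left sides of (2.7) and (2.8) act on a term of degree $j$ in $w$ as

$$\Lambda_j=\omega\frac{d^2}{ds^2}-2\Big(1+\frac js\Big).$$

We use the following fact.

$(*)$ *If $j=0$ or $2$, an algebraic solution of $\Lambda_jK=0$ which tends to $0$ at infinity is zero.*

For $j=0$ this holds because the solutions are spanned by $\omega$ and $1+2s-2\omega\log(1+1/s)$. For $j=2$, a nonzero algebraic solution would satisfy $s^2K''/K\to4$ as $s\downarrow0$, contrary to (A1).

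(a) By $(*)$, (2.5) and (2.7), the form $g_3(h+w)$ has no terms of degree $0$ or $2$ in $w$. So

$$g_3(h+w)=\langle h^2,w\rangle+\tfrac13\langle w^2,w\rangle.$$

Together with $\langle uv,e\rangle=\langle L_eu,v\rangle$, this gives (a).

(b) A power series in $1/s$ without constant term which solves $\Lambda_jK=0$ is determined by its first coefficient. Since $\Lambda_1(s^{-1})=0$ and $\Lambda_3(s^{-1}+s^{-2})=0$, we get

$$W_3=-\frac1s\langle h^2,w\rangle-\frac{s+1}{3s^2}\langle w^2,w\rangle.$$

Also $sW_2'+W_2/(s+1)=|h|^2/\{2(s+1)\}$. Let $M_j$ be the part of $W_4$ of degree $j$ in $w$. Then (2.8) gives

$$\Lambda_0M_0=\frac{|\pi(h)|^2}{s^2}+\frac{|h|^4}{4(s+1)^2},\qquad
\Lambda_2M_2=\frac{2(s+1)}{s^3}\langle h^2,w^2\rangle+\frac4{s^2}|hw|^2.$$

Direct substitution and the uniqueness supplied by $(*)$ show that

$$M_0=\frac{|\pi(h)|^2}{2s}-\frac{|h|^4}{8(s+1)},\qquad
M_2=\frac{\langle h^2,w^2\rangle-2|hw|^2}{s}+\frac{\langle h^2,w^2\rangle}{s^2}.$$

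But $W_4=O(s^{-2})$. Hence $|\pi(h)|^2=\frac14|h|^4$ and $\langle h^2,w^2\rangle=2|hw|^2$. Taking gradients in $h$ proves (b). □

**PROPOSITION 5.** *$V$ is a Jordan algebra, possibly without a unit. That is, $u(u^2v)=u^2(uv)$ for all $u,v\in V$.*

PROOF. We use induction on $d$. There is nothing to prove if $g_3=0$, so let $e$ be as above. For $u=\alpha e+h+w$ we have $u^2=\rho e+h_1+w_1$, where

$$\rho=\alpha^2+\tfrac12|h|^2,\qquad h_1=\alpha h+2hw,\qquad w_1=\pi(h)+w^2.$$

By Proposition 4,

$$\begin{aligned}u(u^2e)-u^2(ue)&=\tfrac14\rho h-\tfrac14\alpha h_1+\tfrac12wh_1-\tfrac12w_1h\\&=\tfrac12\{\tfrac14|h|^2h-h\,\pi(h)\}+\tfrac12\{2w(wh)-w^2h\}=0.\end{aligned}\tag{2.9}$$

Let $\mathcal K$ be the group of orthogonal maps preserving $g_3$. These are automorphisms of $V$. Let $\mathfrak a$ be the linear span of the orbit $\mathcal Ke$. By (2.9), the Jordan identity holds for all $u\in V$ and $v\in\mathfrak a$.

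We claim that $\mathfrak a$ is an ideal. For $h\in V_{1/2}$ the operator $\delta=L_hL_e-L_eL_h$ is skew-symmetric, and for every $u\in V$,

$$\langle\delta u,\nabla g_3(u)\rangle=\langle h,\,u^2(ue)-u(u^2e)\rangle=0.$$

So $\exp(\tau\delta)\in\mathcal K$ for all real $\tau$, and $\delta e=h/4$ lies in $\mathfrak a$. Therefore $eV=\mathbb Re\oplus V_{1/2}\subset\mathfrak a$. Applying $\mathcal K$ gives $\mathfrak aV\subset\mathfrak a$.

By the symmetry of $\langle uv,w\rangle$, the complement $\mathfrak a^\perp$ is also an ideal. So $g_3$ is the sum of its restrictions to $\mathfrak a$ and $\mathfrak a^\perp$. By (2.2) the same holds for $g$. Thus $g|_{\mathfrak a^\perp}$ solves (2.1) and has an algebraic gradient. By induction $\mathfrak a^\perp$ is a Jordan algebra, and hence so is $V=\mathfrak a\oplus\mathfrak a^\perp$. □

PROOF of Theorem 1. Proposition 1 gives (b)⇒(a).

(a)⇒(b). By Proposition 1, $f_k=\gamma$. Since $\nabla f$ is algebraic, the functions $f_1,f_2,\dots$ are themselves algebraic. If $k\ge2$, the Legendre transform of $f_{k-1}$ is an algebraic solution of (2.1) with $c=c_k$. Proposition 2(b) forces $f_{k-1}=\gamma$. Repeating this gives $f_1=\gamma$.

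(c)⇒(b). The operator $\varphi$ is additive over functions of separate variables. The gradient of $\log\det\xi$ is $\xi^{-1}$ and its Hessian is $-P(\xi)^{-1}$, where $P$ is the quadratic representation, and $P(\xi)\xi^{-1}=\xi$ [5, Chapters II and III]. At a regular maximum all the $\nu_i$ in (1.1) are positive, and

$$\varphi\{\nu\log\det\xi-\operatorname{tr}(\sigma\xi)\}=-\frac\nu2\operatorname{tr}1+\operatorname{tr}(\sigma\xi)-\frac1{2\nu}\operatorname{tr}(\sigma\cdot P(\xi)\sigma).$$

Hence $\varphi(f)$ is a polynomial of degree at most two. As $\varphi(f)=\gamma+O(|x-x^*|^3)$, it equals $\gamma$.

(b)⇒(c). Normalize $f$ as above and let $g$ be its Legendre transform. By Proposition 5, $V$ is a Jordan algebra. Let $R$ be its radical, that is, its largest nil ideal. If $g_3|_R\ne0$, maximizing it on the unit sphere of $R$ would give a nonzero idempotent in $R$. So the product on $R$ is zero.

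The ideal $R^\perp\cong V/R$ is semisimple, so it has a unit unless it is zero [10, Chapter IV]. It is thus a Euclidean Jordan algebra. By [5, Section III.4] it is an orthogonal sum of simple ideals $J_i$, and the inner product on $J_i$ is $\nu_i\operatorname{tr}(uv)$ with $\nu_i>0$. For $y\in R$ and $x_i\in J_i$ put

$$\tilde f=\tfrac12|y|^2+\sum_i\nu_i\{\operatorname{tr}x_i-\log\det(1+x_i)\}.$$

Then $\tilde f=\gamma-g_3+O(|x|^4)$, and $\varphi(\tilde f)=\gamma$ by the implication just proved. For $c=1$, the recurrence (2.2) determines a solution from its cubic term. Hence $f=\tilde f$ near $0$.

Finally, $\tilde f$ tends to infinity at every boundary point of the region where all $\xi_i=1+x_i$ lie in their cones. Since $f$ is analytic on the connected set $U$, this set lies in that region, and $f=\tilde f$ on $U$. Undoing the normalization gives (1.1). □

PROOF of Theorem 2. Functions of the form (1.1) in a fixed frame form a vector space and have rational gradients. So (c)⇒(b) by Theorem 1, and (b)⇒(a) with $k=1$.

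Assume (a), and let $f^0$ be a log-likelihood with the regular maximum $x^0$. Fix $z\in Z$. Choose $z_1,\dots,z_n$ to include $z$, the sample of $f^0$, and $d$ points whose gradients at $x^0$ are linearly independent. Put $f^\tau=\sum\tau_j\ell_{z_j}$, so that $f^0=f^{\tau^0}$ for a vector $\tau^0$ of nonnegative integers.

For $\tau$ near $\tau^0$, the function $f^\tau$ has a regular maximum $a(\tau)$ near $x^0$, and $f_k^\tau(x)$ is analytic in $(\tau,x)$ near $(\tau^0,x^0)$. If $\tau$ is positive and rational, a positive multiple of $f^\tau$ is a log-likelihood. For such $\tau$, Proposition 1 gives

$$f_k^\tau(x)=\tfrac12\,{}^t(x-a(\tau))H(\tau)(x-a(\tau)),\qquad H(\tau)=H_{f^\tau}(a(\tau)).\tag{2.10}$$

By continuity and analyticity, (2.10) holds for all $\tau$ near $\tau^0$.

By its construction, $f_k^\tau(x)$ is a rational function of $\tau$ with coefficients analytic in $x$. Taking its gradient and Hessian at $x^0$ in (2.10), we see that $H(\tau)$ and $a(\tau)$ are rational. Differentiating $\nabla f^\tau(a(\tau))=0$ gives

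$$\nabla\ell_{z_j}(a(\tau))=-H(\tau)\,\partial a/\partial\tau_j.$$

The right side is rational, and the identity shows that $a$ is a submersion at $\tau^0$. Composing with an algebraic local section of $a$, we find that every $\nabla\ell_{z_j}$ is algebraic.

Theorem 1 therefore applies to $f^0$ and to $f^\pm=f^0\pm\varepsilon\ell_z$ for small $\varepsilon>0$. The determinant of a simple Euclidean Jordan algebra is an irreducible polynomial. So each of these three functions has the form

$$q+\sum_i\nu_i\log\psi_i,$$

where $q$ is a concave polynomial of degree at most two, $\nu_i>0$, and the $\psi_i$ are irreducible polynomials.

Logarithms of nonproportional irreducible polynomials are linearly independent modulo polynomials, as one sees from the poles of their gradients. Now $f^++f^-=2f^0$, and positive coefficients cannot cancel. Hence $f^+$ involves only the determinants occurring in $f^0$, and $H_{q^+}+H_{q^-}=2H_{q^0}$.

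Fix a frame for $f^0$. The matrix $H_{q^0}$ annihilates the $\xi$-directions. Since $H_{q^+}$ and $H_{q^-}$ are negative-semidefinite, they do so as well. Thus $f^+$, and with it $\ell_z$, has the form (1.1) in this frame, which does not depend on $z$. □

## 3. A numerical example

Take a centered normal sample with mean square $1$. Up to constants, the log-likelihood is $f=\log x-x$ when $x$ is the precision, and $f=\log x-x^2/2$ when $x$ is the reciprocal standard deviation. In both cases $x^*=1$. The Newton maps for $f$ and $f_1$ are $2x-x^2$ and the constant $1$ in the first case. In the second they are

$$\frac{2x}{1+x^2}\qquad\text{and}\qquad\frac{16x^3}{x^6+3x^4+15x^2-3}.$$

**Table.** The error $x-x^*$ from the initial value $0.8$

| Iteration | Precision, $f$ | Precision, $f_1$ | Reciprocal s.d., $f$ | Reciprocal s.d., $f_1$ |
|---|---|---|---|---|
| 1 | $-4.00\times10^{-2}$ | $0$ | $-2.44\times10^{-2}$ | $1.25\times10^{-2}$ |
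| 2 | $-1.60\times10^{-3}$ | $0$ | $-3.05\times10^{-4}$ | $-1.90\times10^{-6}$ |
| 3 | $-2.56\times10^{-6}$ | $0$ | $-4.65\times10^{-8}$ | $6.90\times10^{-18}$ |

The second function has a rational derivative and is not of the form (1.1). By Theorem 1, no further modification makes the method terminate, whatever the weights. The same holds for the model $N(\beta,\beta^2)$ used in [8], whose score has a triple pole.

## 4. Discussion

Both (a)⇒(b) and (b)⇒(c) in Theorem 1 fail for general analytic functions. We return to the normalization of Section 2.

**PROPOSITION 6.** *Let $m\ge3$ and $c(m-1)(m-2)=2$. Let $F=\gamma+O(|x|^{m+1})$ be analytic near $0$, and let $b$ be any form of degree $m$. Then there is an analytic germ $\tilde F=\gamma-b+O(|x|^{m+1})$ with $c\varphi(\tilde F)+(1-c)\tilde F=F$.*

PROOF. Write the Legendre transform of $\tilde F$ as $\gamma+u$. As in (2.1), the equation to be solved is

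$$\{c(D-1)(D-2)-2\}u=|\nabla u|^2+2(F-\gamma)(p+\nabla u).$$

Call the right side $B(u)$. If $u$ vanishes to order at least $m$, then $B(u)$ vanishes to order at least $m+1$. So it suffices to solve $u=b+TB(u)$, where $T$ divides the term of degree $n>m$ by $c(n-1)(n-2)-2$.

Let $\|\cdot\|$ be the sum of the absolute values of the Taylor coefficients, and put $\|u\|_1=\sum_i\|\partial u/\partial p_i\|$. The first norm is submultiplicative. The operator $T$ is bounded from $\|\cdot\|$ to $\|\cdot\|_1$, because its divisors are positive and grow like $n^2$.

Replace $F(x)$ and $b(x)$ by $\varepsilon^{-2}F(\varepsilon x)$ and $\varepsilon^{-2}b(\varepsilon x)$. This makes $b$ and $F-\gamma$ arbitrarily small on any fixed complex polydisc. Then $u\mapsto b+TB(u)$ is a contraction of a small $\|\cdot\|_1$-ball of series of order at least $m$, and its fixed point gives $\tilde F$. □

Taking $m=3$ and $F=\gamma$, we see that every cubic form occurs in an analytic germ with $\varphi(f)=\gamma$. For $g_3=\frac13(p_1^3-3p_1p_2^2)$ and $e=(1,0)$ the eigenvalue of $L_e$ on $e^\perp$ is $-1$. By Proposition 3, the gradient of this germ is not algebraic, so the germ is not of normal–Wishart type.

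Next take the weights of [8] and $k\ge2$. Starting from $F=\gamma$, apply Proposition 6 successively with $m=k+3,k+2,\dots,5$ and finally with $m=3$, choosing $b\ne0$ at the first step. This gives an analytic germ $f$ with $f_k=\gamma\ne f_{k-1}$. Since $\varphi(\gamma)=\gamma$, it also has $f_1\ne\gamma$.

Thus, for a single analytic function, the method can first become exact at any prescribed stage. In the statistical models of Theorem 2 it becomes exact for all samples either at the first stage or at none.
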